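# Naive Feature Selection with Many Classes: the Convex Relaxation is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse multinomial naive Bayes selects $k$ features by maximum likelihood. With two classes, its convex relaxation is known to be accurate to within four features. With $c$ classes, the same Shapley–Folkman argument gives $c+2$. We show that the error is at most
$$\sigma(K)=\frac{(K-1)^2}{2(K\log K-K+1)}$$
features for any number of classes, where $K$ is the largest factor by which the share of a class differs between two features. A greedy procedure recovers a primal point that meets this bound. For every $K>1$, an explicit example shows that $\sigma(K)$ cannot be decreased. Our main lower bound shows that other methods cannot decrease it either: unless P = NP, no polynomial-time algorithm has a better worst-case guarantee. Under Gap-ETH, any improvement requires essentially exhaustive search.

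## 1. Introduction

Text classifiers often have to separate many classes using a small part of a very large vocabulary. Naive Bayes is a natural model for this task, since its likelihood depends only on a table of counts.

Askari, d'Aspremont and El Ghaoui [1] select features by maximizing this likelihood under a cardinality constraint. They solve the Bernoulli model exactly. For the two-class multinomial model, they compare the optimal value $\phi(k)$ with the value $\psi(k)$ of a convex relaxation, and prove [1, Thm. 3.6]
$$\psi(k-4)\le\phi(k)\le\psi(k)\le\phi(k+4).\tag{1}$$
The error is measured in features, so it is small once additional features contribute little.

For $c$ classes, [1] suggests a reduction to binary tasks, each of which would choose its own features. If the classifier as a whole must use only $k$ features, the relaxation extends directly, but the proof of (1) replaces $4$ by $c+2$. We ask how far this can be improved, by a better analysis or by a different method. We prove three results.

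- For any number of classes, the constant in (1) can be replaced by $\sigma(K)$, rounded up in the last inequality. Here $K$ is the dynamic range of the data, defined in (2). Moreover $\phi(k)\ge(1-\sigma(K)/k)\,\psi(k)$. A matching support is recovered from the relaxation by a greedy rule (Theorem 3.4).

- The constant $\sigma(K)$ is exact for every $K>1$ (Proposition 4.2). In particular, (1) holds for all $c$ and all data of range at most $K$ if and only if $\sigma(K)\le4$, that is, $K\le17.1\ldots$

- The relaxation is optimal among all polynomial-time algorithms, unless P = NP. This holds both for the number of extra features and for the approximation ratio (Theorem 4.5). With no bound on $K$, no such algorithm improves on $c+2$ by more than a factor $O(\log c)$ (Corollary 4.6).

The upper bound rests on a Euclidean norm adapted to the optimal dual point. The lower bounds come from applying Laplace smoothing to set systems.

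**Related Work on Duality Gaps.** Bounds based on the Shapley–Folkman theorem go back to Aubin and Ekeland [4], and were refined in [7, 21]. They grow with the number of coupling constraints, as does the bound of $r+2$ features for rank-$r$ sparse regression in [2]. Sampling arguments in the style of Maurey [17] are used in [15] to obtain more stable estimates, and [11] exploits smoothness. We know of no earlier bound for sparse naive Bayes that is independent of the number of classes.

**Related Work on Subset Selection.** When all features are equally frequent and $K\to1$, our problem becomes max-sum diversification with squared Euclidean distances. For that problem, Cevallos, Eisenbrand and Zenklusen give an example with integrality gap $1-1/k$, a rounding with ratio $1-O(\log k/k)$ [9], and a local search with ratio $1-O(1/k)$ [10]. Proposition 4.2 is an entropic version of their example.

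The set system in our reduction is a form of Feige's construction for maximum coverage [12]. Its use for objectives that depend on how often an element is covered follows [6]. What we add is that smoothing this set system produces exactly the constant that the relaxation of [1] achieves.

## 2. Background on Sparse Naive Bayes

### 2.1. Notation

Logarithms are natural, and $\mathbf 1$ is a vector of ones. We identify a subset of $[m]=\{1,\dots,m\}$ with its indicator vector. For $u,v>0$, let
$$\ell(u)=u\log u-u+1,\qquad d(u\|v)=v\,\ell(u/v),\qquad \sigma(u)=\frac{(u-1)^2}{2\ell(u)},$$
with $\sigma(1)=1$. We have $\sigma(K)\sim K/(2\log K)$ as $K\to\infty$. Some values are listed below.

| $K$ | 1 | 2 | 5 | 10 | 17 | 18 | 100 | 1000 |
|---|---|---|---|---|---|---|---|---|
| $\sigma(K)$ | 1 | 1.29 | 1.98 | 2.89 | 3.98 | 4.13 | 13.56 | 84.45 |

### 2.2. Data Setup

There are $m$ features and $c$ classes, and $f_{iy}$ is the total count of feature $i$ in class $y$. Counts may be real. We assume that they are positive, as they are after Laplace smoothing. Write $f_i=(f_{iy})_y$, and set
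$$g_i=\sum_y f_{iy},\qquad n=\sum_i g_i,\qquad p_i=f_i/g_i.$$
The *dynamic range* of the data is
$$K=\max_{i,j,y}\ p_{iy}/p_{jy}.\tag{2}$$
It does not restrict the frequencies $g_i$. If the coefficients of the ordinary naive Bayes rule between any two classes are at most $B$ in absolute value, then $K\le e^{2B}$.

For nonzero $x\in\mathbb R^m_+$, let $f(x)=\sum_ix_if_i$, $g(x)=\sum_ix_ig_i$ and $\bar p(x)=f(x)/g(x)$. For a positive probability vector $\alpha\in\mathbb R^c$, define
$$h_i(\alpha)=\sum_y d(f_{iy}\|g_i\alpha_y)=\sum_yf_{iy}\log\frac{p_{iy}}{\alpha_y}\ \ge0.$$
The *gain* of $x$ is $G(x)=x^\top h(\bar p(x))$, with $G(0)=0$. Expanding the logarithms gives the standard identity (see [5])
$$x^\top h(\alpha)=G(x)+\sum_y d\big(f_y(x)\,\|\,g(x)\alpha_y\big).\tag{3}$$
Hence $G(x)=\min_\alpha x^\top h(\alpha)$ is concave, nonnegative and nondecreasing. Differentiation gives $\nabla G(x)=h(\bar p(x))$.

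### 2.3. The Sparse Model and its Relaxation

A feature affects the classification rule only if its probability depends on the class. The training problem is therefore
$$\max_{\theta\in\mathbb R_+^{m\times c}}\ \sum_{i,y}f_{iy}\log\theta_{iy}\quad\text{s.t.}\quad\sum_i\theta_{iy}=1\ \ \forall y,\quad\text{at most $k$ rows of $\theta$ are nonconstant.}\tag{SMNB}$$

Fix the set $S$ of rows that may vary. Every column then puts the same mass on $S$. Given this mass, the best entries are proportional to $f_{iy}$ on $S$ and to $g_i$ off $S$, and the best mass is $g(S)/n$. Thus
$$\theta_{iy}=\frac{g(S)}{n}\frac{f_{iy}}{f_y(S)}\quad(i\in S),\qquad\theta_{iy}=\frac{g_i}{n}\quad(i\notin S).\tag{4}$$
The objective value is $\sum_ig_i\log(g_i/n)+G(S)$. The first term is the log-likelihood of the model that uses no features, and we subtract it throughout.

The optimal value and its relaxation become
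$$\phi(k)=\max_{|S|\le k}G(S),\qquad\psi(k)=\max\{G(x):\ x\in[0,1]^m,\ \mathbf 1^\top x\le k\}.$$
We allow real $k$ in $\psi$, and set $\psi(k)=0$ for $k<0$. Clearly $\phi(k)\le\psi(k)$.

By (3) and first-order optimality, $\psi(k)=\min_\alpha s_k(h(\alpha))$ for integer $k\le m$, where $s_k$ sums the $k$ largest entries. For $c=2$ this is the relaxation of [1, Thm. 3.2]. For rational data, the ellipsoid method [14] computes $\psi(k)$ to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

## 3. Naive Feature Selection with Many Classes

### 3.1. Quality estimate

We need three lemmas. The first is responsible for the exact constant.

**Lemma 3.1.** *The function $\sigma$ is increasing, and $\sigma(Ku)\le\sigma(K)\sigma(u)$ whenever $0<u\le1\le K$.*

**Proof.** Taylor's formula for $\ell$ at $1$ gives
$$\frac1{2\sigma(u)}=\int_0^1\frac{1-s}{1-s+su}\,ds,$$
which decreases in $u$. Substituting $u=e^t$ and $s/(1-s)=e^z$, we get
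$$\frac1{2\sigma(e^t)}=\int_{\mathbb R}\frac1{1+e^{t+z}}\cdot\frac{e^z}{(1+e^z)^2}\,dz.$$
The integrand is log-concave in $(t,z)$. By Prékopa's theorem [18], marginals of log-concave functions are log-concave, so $v(t)=\log\sigma(e^t)$ is convex. For $t\le0$, this implies
$$v(t+\log K)-v(t)\le v(\log K)-v(0).$$
Since $v(0)=0$, the claim follows. ∎

The next lemma compares relative entropy with a squared norm. Comparisons of this type under bounded likelihood ratios are classical [20]. Here we give each class its own weight, so that the comparisons in the two directions together lose only a factor $\sigma(K)$.

**Lemma 3.2.** *Let $\alpha$ be a convex combination of $p_1,\dots,p_m$. Define*
$$a_y=\min_i\frac{p_{iy}}{\alpha_y},\qquad\|w\|^2=\sum_y\frac{w_y^2}{2\alpha_y\sigma(a_y)},\qquad b_i=f_i-g_i\alpha,\qquad b(z)=\sum_iz_ib_i.$$
*Then for every nonzero $z\in\mathbb R_+^m$ and every $i$,*
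$$G(z)\ge z^\top h(\alpha)-\frac{\|b(z)\|^2}{g(z)},\qquad\|b_i\|^2\le\sigma(K)\,g_i\,h_i(\alpha).\tag{5}$$

**Proof.** By the definition of $\sigma$,
$$d(u\|v)=\frac{(u-v)^2}{2v\,\sigma(u/v)}.$$
The vector $\bar p(z)$ is a convex combination of the $p_i$, so $f_y(z)/(g(z)\alpha_y)\ge a_y$. As $\sigma$ is increasing,
$$d\big(f_y(z)\|g(z)\alpha_y\big)\le\frac{b_y(z)^2}{2g(z)\alpha_y\sigma(a_y)}.$$
Summing over $y$ and using (3) proves the first inequality.

For the second, note that $a_y\le1$ and $p_{iy}/\alpha_y\le Ka_y$. Lemma 3.1 gives $\sigma(p_{iy}/\alpha_y)\le\sigma(K)\sigma(a_y)$. Hence
$$d(f_{iy}\|g_i\alpha_y)\ge\frac{b_{iy}^2}{2g_i\alpha_y\,\sigma(K)\,\sigma(a_y)},$$
and we sum over $y$ again. ∎

The third lemma rounds a fractional point without changing its sum. The update is that of Brewer's sampling procedure [8], with the random draw replaced by a greedy choice. The underlying fact, that sampling without replacement can be made at least as accurate as sampling with replacement, is known in survey sampling [13].

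**Lemma 3.3.** *Let $b_1,\dots,b_m$ lie in a Euclidean space, write $b(z)=\sum_i z_ib_i$, and let $\gamma\in\mathbb R^m$. Let $x\in[0,1]^m$ have integer sum $k$, and set $J=\{i:0<x_i<1\}$. There is $X\in\{0,1\}^m$ with sum $k$, equal to $x$ outside $J$, such that*
$$\|b(X)\|^2-\gamma^\top X\le\|b(x)\|^2-\gamma^\top x+\sum_{i\in J}x_i\|b_i\|^2.\tag{6}$$

**Proof.** For $z\in[0,1]^m$ with sum $k$, let $T$ be its set of fractional coordinates, and define
$$V(z)=\min_\mu\sum_{j\in T}z_j\|b_j-\mu\|^2,\qquad\Phi(z)=\|b(z)\|^2-\gamma^\top z+V(z).$$
Taking $\mu=0$ shows that $\Phi(x)$ is at most the right side of (6). At a binary point, $\Phi$ equals the left side. It therefore suffices to move from $x$ to a binary point without increasing $\Phi$.

Suppose $T\ne\emptyset$. Then $r=\sum_{j\in T}z_j$ is a positive integer, and the minimum in $V(z)$ is attained at $\mu=\frac1r\sum_{j\in T}z_jb_j$. Let $z_T$ agree with $z$ on $T$ and vanish elsewhere. For $i\in T$, set
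$$t_i=\frac{1-z_i}{r-z_i}\in\Big(0,\frac1r\Big],\qquad z^{(i)}=z+t_i(re_i-z_T).$$
This step raises $z_i$ to $1$, multiplies the other fractional coordinates by $1-t_i$, and preserves the sum. We have
$$b(z^{(i)})=b(z)+t_ir(b_i-\mu),\qquad V(z^{(i)})\le(1-t_i)V(z),$$
where the inequality follows by keeping the same $\mu$. Since $t_ir\le1$, we get $\Phi(z^{(i)})-\Phi(z)\le t_iB_i$, with
$$B_i=2r\langle b(z),b_i-\mu\rangle+\big(r\|b_i-\mu\|^2-V(z)\big)-\big(r\gamma_i-\gamma^\top z_T\big).$$
Each of these three terms sums to zero against the weights $(z_i)_{i\in T}$. An index minimizing $B_i$ thus has $B_i\le0$, and we move to $z^{(i)}$. Each step lowers $r$ by one, so the process ends within $k$ steps. ∎

We can now bound the duality gap.

**Theorem 3.4 (Quality of the relaxation for any number of classes).** *For data of dynamic range at most $K$ and every $k\in[m]$,*
$$\psi\big(k-\sigma(K)\big)\le\phi(k)\le\psi(k)\le\phi\big(k+\lceil\sigma(K)\rceil\big),\tag{7}$$
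*and*
$$\phi(k)\ge\Big(1-\frac{\sigma(K)}k\Big)\psi(k).\tag{8}$$

**Proof.** Write $\sigma=\sigma(K)$. Let $x$ attain $\psi(k)$. By monotonicity we may assume $\mathbf 1^\top x=k$. Set $\alpha=\bar p(x)$ and $h=h(\alpha)=\nabla G(x)$, and let $\lambda\ge0$ be the $k$th largest entry of $h$.

By first-order optimality, $x$ maximizes $z^\top h$ over the feasible set. Hence $x_i=1$ when $h_i>\lambda$, and $x_i=0$ when $h_i<\lambda$. In particular, $h_i=\lambda$ on the set $J$ of fractional coordinates, and
$$\psi(k)=x^\top h=k\lambda+\sum_i(h_i-\lambda)_+.\tag{9}$$

Take the norm and the vectors $b_i$ from Lemma 3.2. Then $b(x)=0$. Define
$$\omega=\frac{\sum_{i\in J}x_ig_i}{g(x)}\le1,\qquad\gamma_i=\omega\sigma\lambda g_i.$$
The second inequality in (5) gives
$$\sum_{i\in J}x_i\|b_i\|^2\le\sigma\lambda\sum_{i\in J}x_ig_i=\gamma^\top x.$$
The point $X$ of Lemma 3.3 therefore satisfies $\|b(X)\|^2\le\gamma^\top X=\omega\sigma\lambda\,g(X)$.

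The points $X$ and $x$ have the same sum and differ only on $J$, where $h$ is constant. So $X^\top h=\psi(k)$, and the first inequality in (5) yields
$$\phi(k)\ge G(X)\ge\psi(k)-\omega\sigma\lambda\ge\psi(k)-\sigma\lambda.\tag{10}$$
By (9) we have $\lambda\le\psi(k)/k$, which proves (8).

Now let $0\le\tau\le k$, and let $z$ be feasible for $\psi(k-\tau)$. Then
$$G(z)\le z^\top h\le(k-\tau)\lambda+\sum_i(h_i-\lambda)_+=\psi(k)-\tau\lambda.\tag{11}$$
If $\sigma\le k$, taking $\tau=\sigma$ and using (10) proves the first inequality in (7). If $\sigma>k$, that inequality is trivial.

The last inequality in (7) follows from the first, applied at $k+\lceil\sigma\rceil$. If this number exceeds $m$, it follows instead from $\psi(k)\le G(\mathbf 1)=\phi(m)$. ∎

By (10) and (11), the loss is in fact at most $\omega\sigma(K)$ features. Here $\omega$ is the share of the selected counts carried by fractional features. It is known once the relaxation is solved, and it can be much smaller than one.

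### 3.2. Primalization

The support proposed in [1, Thm. 3.2] consists of the $k$ largest entries of $h(\alpha)$ at the optimal $\alpha$. The way ties are broken matters. For even $k$, take $k$ features with counts $(2,1)$ and $k$ features with counts $(1,2)$. All entries of $h(\alpha)$ are equal. A balanced choice attains $\psi(k)>0$, while the first $k$ features have gain zero.

The proof of Theorem 3.4 supplies a tie-breaking rule.

> **Algorithm 1.** Primalization
>
> **Input:** a maximizer $x$ for $\psi(k)$ with $\mathbf 1^\top x=k$.
>
> 1. Compute $\alpha$, $b_i$, $\gamma_i$ and the norm as in the proof of Theorem 3.4. Set $z=x$.
> 2. While $T=\{j:0<z_j<1\}$ is nonempty:
>    - set $r=\sum_{j\in T}z_j$ and $\mu=\frac1r\sum_{j\in T}z_jb_j$;
>    - choose $i\in T$ minimizing $\|b(z)+b_i-\mu\|^2-\gamma_i$;
>    - multiply $z_j$ by $(r-1)/(r-z_i)$ for $j\in T\setminus\{i\}$, then set $z_i=1$.
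>
> **Output:** the parameters (4) for $S=\{i:z_i=1\}$.

The quantity minimized in step 2 differs from $B_i/r$ by a term independent of $i$. The gain of $S$ therefore satisfies the lower bounds on $\phi(k)$ in (7) and (8). The algorithm uses $O(kmc)$ arithmetic operations.

## 4. Lower Bounds

### 4.1. Smoothed incidence data

Both lower bounds use data of the following form. Fix $K>1$ and set $\beta=K-1$. Let $A\in\{0,1\}^{m\times c}$ have exactly $\rho c$ ones in each row, with $0<\rho<1$, and take
$$f_{iy}=1+\beta A_{iy}.\tag{12}$$
Up to scaling, these are binary counts with Laplace smoothing parameter $1/\beta$. All $g_i$ are equal, so the dynamic range is at most $K$.

**Lemma 4.1.** *For the data (12) and uniform $\alpha$, all $h_i(\alpha)$ have the same value $H>0$, and*
$$c\rho\,\ell(K)\big(1-\rho\,\sigma(K)\big)\le H\le c\rho\,\ell(K).\tag{13}$$
*If $|S|=j\ge1$ and $N_y=\sum_{i\in S}A_{iy}$, then*
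$$G(S)=jH-\sum_yD(N_y),\qquad\text{where } D(N)=d(j+\beta N\,\|\,j+\beta\rho j).$$
*The function $D$ is convex on $[0,\infty)$, vanishes at $\rho j$, and satisfies*
$$D(N)\ge\frac{\sigma(K)H}{c\rho}\cdot\frac{(N-\rho j)^2}{j+\beta\max\{N,\rho j\}}.\tag{14}$$

**Proof.** We have $g_i\alpha_y=1+\beta\rho$, which gives
$$H=c\big[\rho\,\ell(K)-\ell(1+\beta\rho)\big].$$
This is positive because no $p_i$ is uniform. The bounds (13) follow from
$$0\le\ell(1+\beta\rho)\le\beta^2\rho^2/2=\rho^2\sigma(K)\ell(K).$$
The formula for $G(S)$ is (3). Taylor's formula gives $d(u\|v)\ge(u-v)^2/(2\max\{u,v\})$. Since $\beta^2/2=\sigma(K)\ell(K)\ge\sigma(K)H/(c\rho)$, this proves (14). ∎

Each feature is thus worth $H$, and a support pays for covering the classes unevenly.

### 4.2. Tightness of the quality estimate

**Proposition 4.2.** *Let $A$ be the $c\times c$ identity matrix and let $1\le k<c$. For the data (12), we have $\psi(j)=jH$ for all real $j\in[0,c]$, and*
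$$\phi(k)\le(k-\tau)H,\qquad\text{where }\tau=\sigma(K)\cdot\frac k{k+K-1}\cdot\Big(1-\frac kc\Big).$$

**Proof.** By (3), $G(x)\le H\,\mathbf 1^\top x$, with equality when $x$ is constant. This gives $\psi$.

For $|S|=k$, the numbers $N_y$ are binary with mean $k/c$, so $\sum_y(N_y-k/c)^2=k(1-k/c)$. In (14) we have $c\rho=1$ and $\max\{N_y,k/c\}\le1$. Hence $\sum_yD(N_y)\ge\tau H$. ∎

With $c=k^2$ and $k\to\infty$, we get $\tau\to\sigma(K)$. So for every $K>1$, none of the constants in (7) and (8) can be decreased.

### 4.3. Optimality among all algorithms

The example above is easy to solve, so it leaves open whether a stronger relaxation could do better. We now rule this out.

Consider algorithms that read rational data and an integer $k$, and output a number $w$. We say that such an algorithm has

- *shift $\tau$*, for an integer $\tau\ge0$, if $\phi(k)-1\le w\le\phi(k+\tau)+1$ on every input;
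- *ratio $1-\tau/k$*, for a real $\tau\ge0$, if $(1-\tau/k)\phi(k)-1\le w\le\phi(k)+1$ on every input.

The tolerance $1$ allows for numerical error. Its value is immaterial, since $\phi$ scales linearly with the data. An algorithm that returns a support is covered by evaluating the gain of that support.

We reduce from label cover. An instance consists of a biregular bipartite graph $(U,V,E)$, a finite label set $\Sigma_u$ or $\Sigma_v$ for each vertex, and a map $\pi_{uv}:\Sigma_u\to\Sigma_v$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

**Theorem 4.3 ([3, 19, 12] and [16]).** *Fix $\nu>0$, and consider the problem of distinguishing instances of value $1$ from instances of value at most $\nu$.*

*(a) It is NP-hard, even when the degrees and label sets are bounded by a constant depending on $\nu$.*

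*(b) Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), it cannot be solved in time $F(|U|)\,M^{o(|U|)}$ for any function $F$, where $M$ is the size of the instance.*

Part (b) is [16, Thm. 9]. That theorem allows any constant right degree $\Delta\ge2$ and any $\delta>0$. In its negative instances, every labeling has fewer than a fraction $\delta$ of right vertices with two agreeing neighbours. Such instances have value at most $\delta+1/\Delta$.

**Proposition 4.4.** *Fix $0<\delta\le1/5$ and a prime $q\ge1/\delta$, and set $\nu=\delta/(15q^4)$. From a label cover instance with $|U|=k\ge2$, one can construct in polynomial time a matrix $A$ with $\rho=1/k$ and the following property. For every $K>1$ with $3q(K-1)\le\delta k$, the data (12) satisfy:*

*(i) if the value is $1$, then $\phi(k)=kH$;*

*(ii) if the value is at most $\nu$, then for all integers $j\in[k,(1+\delta)k]$,*
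$$\phi(j)\le\big(j-(1-4\delta)\sigma(K)\big)H.$$

*For the instances of Theorem 4.3(a), we also have $k\le c=O(k)$.*

**Proof.** *Construction.* Embed each right label set in $\mathbb F_q^e$, with a common exponent $e$ chosen as small as possible. Let $\Xi$ be the set of affine maps $\mathbb F_q^e\to\mathbb F_q$, so that $|\Xi|\le q^2\max_v|\Sigma_v|$. The values of a uniform $\xi\in\Xi$ at distinct points are uniform and pairwise independent.

The features are the pairs $(u,a)$ with $u\in U$ and $a\in\Sigma_u$. A *star* is a vertex $v\in V$ together with a tuple $(u_t)_{t\in\mathbb F_q}$ of its neighbours, with repetitions allowed. A class $y$ is a star together with a map $\xi\in\Xi$. We set $A_{(u,a),y}=1$ exactly when $u$ is adjacent to $v$ and
$$u_t=u\quad\text{for } t=\xi(\pi_{uv}(a)).$$

If $\Delta$ is the right degree, then $c=|V|\Delta^q|\Xi|$. This is polynomial in the size of the instance, and it is $O(k)$ when degrees and label sets are bounded. For a uniform class $y$,
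$$\mathbb P\big(A_{(u,a),y}=1\big)=\frac{\deg u}{|V|}\cdot\frac1\Delta=\frac1k.$$
So $\rho=1/k$, and in particular $c\ge k$.

*Proof of (i).* Take a labeling that satisfies every edge, and let $S$ consist of its $k$ left labels. Given a class, all neighbours of $v$ project to the same label and so determine the same index $t$. The only feature of $S$ that covers this class is the one belonging to $u_t$. Thus $N_y=1$ for all $y$, and $G(S)=kH$. By Lemma 4.1, no support of size $k$ does better.

*Proof of (ii).* Since $m\ge k$, and $\phi(j)=\phi(m)$ for $j>m$, we may assume $j\le m$. Fix $S$ with $|S|=j$, and let $L_u=\{a:(u,a)\in S\}$. Choose a class $y$ uniformly. Then
$$N_y=\sum_{t\in\mathbb F_q}\ \sum_{a\in L_{u_t}}\mathbb 1\big[\xi(\pi_{u_tv}(a))=t\big].\tag{15}$$
Given the star, $N_y$ has mean $\Lambda=\frac1q\sum_t|L_{u_t}|$ and is at most $q\Lambda$. By biregularity, each $u_t$ is uniform on $U$. Hence
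$$\bar\Lambda:=\mathbb E\Lambda=j/k\in[1,6/5].$$

Set
$$\kappa=\frac{\sigma(K)H}{c(1+2\delta)}.$$
Since $j+3q\beta\le(1+2\delta)k$, inequality (14) gives
$$D(N)\ge\kappa(N-\bar\Lambda)^2\qquad\text{for }0\le N\le3q.\tag{16}$$

Call a star *bad* if $\Lambda<3$ and the sets $\pi_{u_tv}(L_{u_t})$ intersect for two different indices $t$. We bound the conditional expectation of $D(N_y)$ in three cases.

1. Suppose $\Lambda\ge3$. Using Jensen's inequality, then convexity with $D(\bar\Lambda)=0$, then (16), we get
$$\mathbb E[D(N_y)\mid\text{star}]\ge D(\Lambda)\ge\frac{\Lambda-\bar\Lambda}{3-\bar\Lambda}D(3)\ge\kappa(3-\bar\Lambda)(\Lambda-\bar\Lambda)\ge\kappa\Lambda.$$
The last step uses $3-\bar\Lambda\ge9/5$ and $\Lambda-\bar\Lambda\ge3\Lambda/5$.

2. Suppose $\Lambda<3$ and the star is not bad. Two indicators in (15) with different projected labels are independent. Two with the same projected label have the same index $t$, so they are equal. All covariances are therefore nonnegative. There are $q\Lambda$ indicators, each of variance $\frac1q(1-\frac1q)$. As $N_y<3q$, inequality (16) gives
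$$\mathbb E[D(N_y)\mid\text{star}]\ge\kappa\operatorname{Var}(N_y\mid\text{star})\ge\kappa(1-1/q)\Lambda.$$

3. Suppose the star is bad. Then $\mathbb E[D(N_y)\mid\text{star}]\ge0\ge\kappa(\Lambda-3)$.

Averaging over stars, and using $\bar\Lambda\ge1$, we obtain
$$\mathbb E\,D(N_y)\ge\kappa\big(1-1/q-3\,\mathbb P(\text{bad})\big).\tag{17}$$

It remains to bound $\mathbb P(\text{bad})$. Let $u,u'$ be independent uniform neighbours of a uniform $v$. Let $P$ be the probability that $L_u$ and $L_{u'}$ both have fewer than $3q$ elements and that their projections to $v$ intersect.

Build a random labeling as follows. Each left vertex takes a uniform label from its list. Independently, each right vertex picks a uniform neighbour, draws a uniform label from that neighbour's list, and takes its projection. Empty lists give arbitrary labels. The expected fraction of satisfied edges is at least $P/(9q^2)$, so $P\le9q^2\nu$. A union bound over pairs of indices gives
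$$\mathbb P(\text{bad})\le\binom q2\,9q^2\nu\le\delta/3.$$

Substituting in (17),
$$\sum_yD(N_y)\ge c\kappa(1-2\delta)=\frac{1-2\delta}{1+2\delta}\,\sigma(K)H\ge(1-4\delta)\sigma(K)H.$$
Lemma 4.1 now gives (ii). ∎

This leads to our main result.

**Theorem 4.5 (Optimality of the relaxation).** *Fix $K>1$, and consider data of dynamic range at most $K$ with any number of classes. Assume P ≠ NP.*

*(a) A polynomial-time algorithm with shift $\tau$ exists if and only if $\tau\ge\lceil\sigma(K)\rceil$.*

*(b) A polynomial-time algorithm with ratio $1-\tau/k$ exists if and only if $\tau\ge\sigma(K)$.*

*Under Gap-ETH, neither guarantee can be achieved with $\tau<\sigma(K)$ in time $F(k)\,M^{o(k)}$, where $M$ is the input size and $F$ is any function.*

**Proof.** For existence, compute $\psi(k)$ in (a), and $\max\{0,1-\sigma(K)/k\}\,\psi(k)$ in (b), to within $1$. Theorem 3.4 gives the guarantees.

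Conversely, let $\tau<\sigma(K)$. Since $\sigma$ is continuous, we may decrease $K$ slightly and assume that it is rational. Choose $\delta\le1/5$ such that
$$\tau':=(1-4\delta)\sigma(K)>\tau,$$
and apply Proposition 4.4.

Label cover instances with $|U|$ below a given constant can be solved in polynomial time by enumeration. We may therefore assume that
$$3q(K-1)\le\delta k,\qquad\tau\le\delta k,\qquad 2\sigma(K)\le k.$$
By (13), $H\ge\ell(K)/2$. After multiplying all counts by a fixed integer, which scales $H$ and $\phi$ alike, we may also assume $(\tau'-\tau)H\ge3$.

Consider an algorithm with shift $\tau$. On instances of value $1$, it outputs $w\ge kH-1$. On instances of value at most $\nu$, it outputs
$$w\le(k+\tau-\tau')H+1\le kH-2.$$

An algorithm with ratio $1-\tau/k$ outputs $w\ge(k-\tau)H-1$ in the first case. In the second, it outputs
$$w\le(k-\tau')H+1\le(k-\tau)H-2.$$

The number $H$ is given by an explicit formula, so either algorithm distinguishes the two cases. The reduction takes polynomial time and has $k=|U|$. Both hardness claims now follow from Theorem 4.3. ∎

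Exhaustive search computes $\phi(k)$ from $\binom mk$ evaluations of $G$. Under Gap-ETH, saving even one feature over the guarantee of the relaxation thus requires an exponent of the same order.

Proposition 4.4 also allows $K$ to grow with $k$. This shows that some restriction on the data is needed for any bound independent of $c$.

**Corollary 4.6.** *There is $\epsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm has shift $\lfloor\epsilon_0\,c/\log c\rfloor$ on all data, where $c$ is the number of classes in the input.*

**Proof.** Apply Proposition 4.4 to the instances of Theorem 4.3(a), with $\delta=1/8$, $q=11$ and $K=\lfloor\delta k/(3q)\rfloor$. Then $c=\Theta(k)$ and $\sigma(K)=\Theta(k/\log k)$. For a small enough $\epsilon_0$ and all large $k$,
$$\tau:=\lfloor\epsilon_0c/\log c\rfloor\le\sigma(K)/4\le\delta k.$$
The two cases of the proposition give $\phi(k)=kH$ and $\phi(k+\tau)\le(k-\sigma(K)/4)H$, respectively. By (13), $\sigma(K)H\to\infty$. An algorithm with shift $\tau$ would therefore distinguish the two cases for all large $k$. ∎

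## 5. Conclusion

On data of dynamic range $K$, the relaxation of sparse multinomial naive Bayes loses at most $\sigma(K)$ features, however many classes there are. The constant is exact, and no polynomial-time method improves on it unless P = NP.

Our lower bounds let both $k$ and the number of classes grow. They do not determine the best constant for a fixed number of classes, such as two. Nor do we claim that the relaxation is optimal when $K$ is much larger than $k$.
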